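# Minimum Transmit Power for Pilot-Free Control over Many Slowly Fading Subcarriers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pilot-free control learns a wireless channel from the response of the plant to its own commands. We determine, to first order, how much transmit power this requires when there are many slowly fading subcarriers. The plant is linear and Gaussian, and may be unstable and partially observed. Each actuator combines $N$ independent Gauss–Markov Rayleigh subcarriers with equal weights, and the coherence time is $1/\epsilon$. For a fixed, strictly feasible performance target that needs control, we prove a lower bound on the power of every causal policy as $\epsilon\to0$ and $N\to\infty$. The bound is the value of a convex program and depends on the channel only through $\epsilon N^2$. We construct a policy that attains it whenever $N$ grows at least as a power of $1/\epsilon$. In this range, the lack of channel knowledge is asymptotically free exactly when $N=o(\epsilon^{-1/2})$, and beyond that point the power grows as $N\sqrt\epsilon$ with an explicit constant. The attaining policy learns the channel only from dedicated bursts, so using commands as pilots saves no power to first order. Under state feedback, Kalman-based laws that transmit along the predicted channel need power of order at least $N$.

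## I. Introduction

### A. Background

A controller that reaches its actuators through a fading link has to know that link. Under Rayleigh fading the channel phase is uniformly distributed, so a command sent without channel state information (CSI) is as likely to hurt as to help. CSI is usually obtained from pilots, which consume power.

Tang, Li, Stavrou and Kountouris [1] observed that the response of the plant to a command is itself a channel measurement. They combine a Kalman channel predictor with a Riccati-type controller over orthogonal frequency-division multiplexing (OFDM), and they point to the pilot power that this saves. They give no lower bound on power, and they leave partially observed plants for future work. We therefore ask: *how little power can pilot-free control use, if the controller may choose its signals and process its observations in any way?*

### B. Prior Art

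The power needed for stabilization is well understood when the channel is known. Braslavsky, Middleton and Freudenberg [2] treat the Gaussian channel, and Su, Gupta and Chesi [3] treat finite-state fading. Elia [4] and Ranade and Sahai [5] allow unknown gains that are independent over time, so there is nothing to learn.

The cost of learning a channel has been studied for communication. Médard and Gallager [6] show that spreading a signal over too many unknown gains is harmful. Hassibi and Hochwald [7] optimize training and find that it should receive half of the energy at low signal-to-noise ratio. Training for beamforming and for Gauss–Markov fading is optimized in [8], [9]. The analyses in [7]–[9] assume a training architecture. They do not bound a controller whose commands and probes are the same signal.

Adaptive control supplies lower bounds over all policies. These include regret bounds for constant parameters [10], [11] and drifting parameters [12], and a sharp constant for a scalar probing experiment [13]. They concern regret as the horizon grows, rather than the power needed to track a growing number of gains.

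Two ideas below have clear antecedents. Rusmevichientong and Tsitsiklis [14] measure exploration orthogonally to the parameter estimate in linear bandits, where the relation between horizon and squared dimension also appears. Placing a probe at the most informative frequency is classical input design [15]. To our knowledge, no exact asymptotic for the minimum power of pilot-free control was previously known.

### C. Main Contributions

The following results hold for the model of Section II under Assumption 1.

1. **A lower bound for all policies.** As $\epsilon\to0$ and $N\to\infty$, every policy that meets a target $D$ uses power at least $(1-o(1))\mathcal F_D(\epsilon N^2)$, with $\mathcal F_D$ defined in (7). Nonlinear, randomized and bursty policies are included (Theorem 1).

2. **A matching construction.** The bound is attained if also $N\ge\epsilon^{-\delta}$ for some fixed $\delta>0$, including for unstable and partially observed plants (Theorem 2).

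3. **The gap left by control-aided prediction.** The unquantized control law of [1], with a scalar input weight, never changes its beam direction. It needs power at least $cN$, which exceeds the optimum by a factor of order at least $\min\{N,\epsilon^{-1/2}\}$ in the range of Theorem 2 (Theorem 3).

*Notation:* $|\cdot|$ is the Euclidean norm, $\|\cdot\|_q$ is the $L^q$ norm of a random vector, and $(\cdot)^H$ is the conjugate transpose. Gaussian variables are circularly symmetric. The letter $c$ denotes positive constants that do not depend on $N$ or $\epsilon$ and may change between occurrences.

## II. System Model

### A. Plant and Channel

The plant has $S$ states, $r$ actuators and $p$ outputs:
$$x_{k+1}=Ax_k+B\hat u_k+w_k,\qquad y_k=Cx_k+n_k. \tag{1}$$
The noises are white, with $w_k\sim\mathcal{CN}(0,W)$, $W\succ0$, and $n_k\sim\mathcal{CN}(0,V)$, $V\succeq0$. The pair $(A,B)$ is controllable, $(A,C)$ is observable, $C$ has full row rank, and the columns $b_j$ of $B$ are nonzero.

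The controller sends $u_{j,k}\in\mathbb C^N$ to actuator $j$, which applies
$$\hat u_{j,k}=N^{-1/2}h_{j,k}^Hu_{j,k},\qquad h_{j,k+1}=\alpha h_{j,k}+\sqrt\epsilon\,v_{j,k}. \tag{2}$$
Here $0<\alpha<1$ and $\epsilon=1-\alpha^2$. The vectors $h_{j,0}$ and $v_{j,k}$ are $\mathcal{CN}(0,I_N)$, and all primitive random variables are independent.

For $C=I$ and $V=0$, this is the linear OFDM model of [1] with $rN$ subcarriers and input matrix $N^{-1/2}B\otimes\mathbf 1_N^T$. The factor $N^{-1/2}$ keeps the combined receiver noise independent of $N$, and we include that noise in $W$.

### B. Pilot-Free Policies

A policy chooses $u_k$ as a measurable function of $y_0,\dots,y_k$ and an independent random seed $\omega$. Its cost and power are
$$J=\limsup_{n\to\infty}\frac1n\sum_{k<n}\mathbb E[x_k^HQx_k],\qquad P=\limsup_{n\to\infty}\frac1n\sum_{k<n}\sum_j\mathbb E|u_{j,k}|^2,$$
where $Q\succ0$.

### C. The Wired Loop

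Our answer is expressed through the wired loop, in which the controller chooses $\hat u_k$ directly. Let $\Xi$ be the stationary prediction error covariance of the Kalman filter for (1) with known input [16]. We take $x_0\sim\mathcal{CN}(0,\Xi)$, so that this filter is time invariant. Put
$$\Omega=C\Xi C^H+V,\qquad \Gamma=\Xi C^H\Omega^{-1/2},\qquad A_o=A(I-\Xi C^H\Omega^{-1}C).$$
The matrix $A_o$ is Schur. The filtered estimate satisfies
$$\hat x_{k+1}=A\hat x_k+B\hat u_k+\Gamma\nu_{k+1}, \tag{3}$$
where the normalized innovations $\nu_k$ are i.i.d. $\mathcal{CN}(0,I_p)$ and independent of $(h,\omega)$.

A pilot-free controller does not know $\hat u$, but it can run the same filter with zero input. This converts $y$, causally and invertibly, into
$$z=\nu+\sum_jG_j\hat u_j,\qquad G_j(\lambda)=\Omega^{-1/2}C(\lambda I-A_o)^{-1}b_j. \tag{4}$$
Hence $u_k$, $\hat u_k$ and $\hat x_k$ are functions of $(\nu_0,\dots,\nu_k,h,\omega)$. The error $x_k-\hat x_k$ is independent of these variables. It follows that $\mathbb E[x_k^HQx_k]=D_0+\mathbb E[\hat x_k^HQ\hat x_k]$, where $D_0$ does not depend on the policy.

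The *sounding gain* of actuator $j$ is
$$\gamma_j=\max_{|\lambda|=1}|G_j(\lambda)|>0.$$
Under state feedback, $\gamma_j^2=b_j^HW^{-1}b_j$.

A *response* is a square-summable sequence $U=(U_i)_{i\ge0}$ of $r\times p$ matrices for which the solution of
$$X_0=\Gamma,\qquad X_{i+1}=AX_i+BU_i \tag{5}$$
is also square summable. It represents the linear wired policy $\hat u_k=\sum_iU_i\nu_{k-i}$. Its cost and its actuation amplitudes are
$$D(U)=D_0+\sum_i\operatorname{Tr}(X_i^HQX_i),\qquad \sigma_j(U)=\Big(\sum_i|[U_i]_{j,:}|^2\Big)^{1/2}.$$
Both are convex in $U$. Let $D_{\min}=\inf_UD(U)$.

## III. Minimum Transmit Power

### A. Problem Formulation

**Problem 1 (Minimum Power).** Find the infimum $P^*(D)$ of $P$ over all pilot-free policies with $J\le D$. For $D=\infty$, the constraint means $J<\infty$.

Write $\chi=\epsilon N^2$ and define
$$\Phi_j(\sigma)=\inf_{0<\rho<1}\Big\{\frac{\sigma^2}{\rho}+\frac{\chi}{\gamma_j^2}\,\frac{\rho}{(1-\rho)^2}\Big\}, \tag{6}$$
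$$\mathcal F_D(\chi)=\inf_{U:\,D(U)\le D}\ \sum_{j=1}^r\Phi_j(\sigma_j(U)). \tag{7}$$
The variable $\rho$ is the fraction of the channel energy that the controller knows. The first term in (6) pays for beamforming with this knowledge, and the second pays for keeping it up to date.

The value $\mathcal F_D(0)$ is the minimum power over responses of the wired loop. With perfect CSI, sending $u_j=\sqrt N h_j\hat u_j/|h_j|^2$ reproduces any wired loop at $N/(N-1)$ times its power.

**Assumption 1.** The plant and the target are fixed, $D_{\min}<D\le\infty$, and $\mathcal F_D(0)>0$. If $D=\infty$, then $A$ has no eigenvalue on the unit circle.

We record some elementary properties. Let $\Lambda=1+\sqrt\chi$. Then
$$\sigma^2+2\sqrt\chi\,\sigma/\gamma_j\ \le\ \Phi_j(\sigma)\ \le\ c\Lambda(1+\sigma^2). \tag{8}$$
For the left side, write $1/\rho=1+(1-\rho)/\rho$ and use the arithmetic–geometric mean inequality. For the right side, take $\rho=1/(2\Lambda)$. Thus $\mathcal F_D(\chi)$ is of order $\Lambda$.

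The expression in (6) is jointly convex, so $\Phi_j$ is convex and nondecreasing. By (8), $\Phi_j/\Lambda$ is therefore Lipschitz on bounded sets, uniformly in $\chi$. The function $\mathcal F_D$ is an infimum of nondecreasing affine functions of $\chi$, so it is continuous on $[0,\infty)$. Finally, (8) and the choice $\rho=\gamma_j\sigma/\sqrt\chi$ give
$$\lim_{\chi\to\infty}\frac{\mathcal F_D(\chi)}{\sqrt\chi}=2\mathcal L_D,\qquad \mathcal L_D=\inf_{D(U)\le D}\sum_j\frac{\sigma_j(U)}{\gamma_j}>0. \tag{9}$$

### B. Lower Bound for Problem 1

**Theorem 1 (Converse).** *Under Assumption 1, as $\epsilon\to0$ and $N\to\infty$ at any relative rate,*
$$P^*(D)\ge(1-o(1))\,\mathcal F_D(\epsilon N^2).$$

The proof compares the actuation that the target requires with the actuation that the power can deliver. Both are measured by correlation with the innovations.

For a fixed policy, let $\langle f\rangle$ be the limit of $n^{-1}\sum_{k<n}\mathbb Ef_k$ along a fixed free ultrafilter. A *test sequence* is $\phi_k=\phi(\nu_k,\dots,\nu_{k-I})$, where $I$ is fixed and $\phi$ is a fixed bounded Lipschitz scalar function.

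**Lemma 1 (Required Actuation).** *Under Assumption 1, consider a sequence of instances $(\epsilon,N)$ and of policies that meet the target. Suppose that $\langle|\hat u|\rangle$ stays bounded and that, for every $j$ and every test sequence,*
$$\limsup|\langle\hat u_j\phi\rangle|\le\tau_j\|\phi\|_2.$$
*Then for every $\eta>0$ there is a response with $D(U)\le D$ and $\sigma_j(U)\le\tau_j+\eta$ for all $j$.*

*Proof:* See Appendix A. ∎

**Lemma 2 (Available Actuation).** *Let $\epsilon\to0$ and $N\to\infty$, and consider policies with $P=O(\Lambda)$. There are bounded numbers $\tau_j\ge0$, depending on the instance and the policy, such that*
$$\Phi_j(\tau_j)\le\langle|u_j|^2\rangle+o(\Lambda),\qquad \langle|\hat u_j|\rangle\le\tau_j+o(1),$$
*and $|\langle\hat u_j\phi\rangle|\le\tau_j\|\phi\|_2+o(1)$ for every test sequence.*

*Proof:* See Appendix B. ∎

*Proof of Theorem 1:* Suppose that a sequence of policies meets the target with $P\le(1-\eta_0)\mathcal F_D(\chi)$ for some $\eta_0>0$. Then $P=O(\Lambda)$. Pass to a subsequence on which the numbers $\tau_j$ of Lemma 2 converge, and apply Lemma 1 to their limits. The Lipschitz property of $\Phi_j/\Lambda$ gives
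$$\mathcal F_D(\chi)\le\sum_j\Phi_j(\tau_j)+(c\eta+o(1))\Lambda\le P+(c\eta+o(1))\Lambda.$$
Since $\mathcal F_D(\chi)$ is of order $\Lambda$, this is a contradiction for small $\eta$. ∎

### C. Solution to Problem 1

**Sounding through the plant.** A short burst can measure one gain with nearly the efficiency $\gamma_j^2$, whatever the current state is.

**Lemma 3 (Sounding Burst).** *Fix $0<\gamma_j'<\gamma_j$. There is a window length $d_0$, independent of $N$ and $\epsilon$, with the following property. For any $\mathsf{snr}>0$, a burst of energy at most $N\,\mathsf{snr}/\gamma_j'^2$ on subcarrier $l$ of actuator $j$, with all other inputs zero, lets the controller compute*
$$\check h=\sum_{i<d_0}\pi_i[h_{j,t+i}]_l+\zeta/\sqrt{\mathsf{snr}}. \tag{10}$$
*Here $t$ is the start of the window, $\pi$ is a fixed probability vector, and $\zeta\sim\mathcal{CN}(0,1)$ depends only on $w$ and $n$ in the window.*

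*Proof:* Restart the zero-input filter at $t$. Over the window, its output is $z=T\hat u_j+Ox_t+\tilde w$. Here $T$ is the Toeplitz section of $G_j$, the matrix $O$ has $S$ columns, and $\tilde w$ is linear in the noises of the window. By (4), $O\Xi O^H+\operatorname{Cov}(\tilde w)=I$.

The adjoint of convolution by $G_j$ has norm $\gamma_j$, so it amplifies some finitely supported sequence by more than $\gamma_j'$. Take $S+1$ widely separated translates of this sequence. Their images are nearly orthogonal and lie almost entirely inside a sufficiently long window. For large $d_0$, there is thus an $(S+1)$-dimensional space on which $|T^He|\ge\gamma_j'|e|$.

This space contains a unit vector $e$ with $e^HO=0$. With $a=T^He$, we get $e^Hz=a^H\hat u_j+e^H\tilde w$, and the last term is $\mathcal{CN}(0,1)$. Transmit the waveform $\sqrt{N\mathsf{snr}}\,a/|a|^2$. The conjugate of $e^Hz/\sqrt{\mathsf{snr}}$ is then (10), with $\pi_i=|a_i|^2/|a|^2$. ∎

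**The policy.** Algorithm 1 is stated for bounded $\chi$. For larger $\chi$ it is applied to a subset of the subcarriers. Its recovery mode keeps the moments of an unstable plant finite during rare failures of the beam.

> **Algorithm 1: Sounding and Beamforming Through the Plant**
>
> *Parameters.* Fix a stabilizing linear wired controller with state $\xi_k$ and command $s_k$. Fix $\rho_j\in(0,1)$, a number $\eta>0$ with $e^\eta\rho_j<1$, and an integer $N_0$. Reserve $N_0$ subcarriers of each actuator and call the other $N'=N-N_0$ working subcarriers. Divide time into blocks of $d=rd_0+2S$ slots and epochs of $\lceil\epsilon^{-6}\rceil$ blocks. Put $\ell=\lceil\eta/(\epsilon dN')\rceil$ and $\Pi=\ell dN'$.
>
> 1. **Sounding.** In every $\ell$th block, whatever the mode, send no commands. Each actuator in turn sounds its next working subcarrier, in cyclic order, at
> $$\mathsf{snr}_j=(1-\rho_j\alpha^{-2\Pi})^{-1}-(1-\rho_j)^{-1}.$$
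> One stationary scalar Kalman filter per subcarrier maintains an estimate $m_{j,k}$ of $h_{j,k}$. Its reserved entries are zero.
> 2. **Beamforming.** At the start of each epoch, set $\xi=0$ and run the wired controller. Outside sounding blocks and recovery mode, send $u_{j,k}=m_{j,k}s_{j,k}/(\sqrt N\bar\rho_{j,k})$. Here $\bar\rho_{j,k}$ is the nominal stationary value of $\mathbb E|m_{j,k}|^2/N$.
> 3. **Alarm.** If $|y_k|+|\xi_k|>1/\epsilon$, stop sending these commands. All later blocks of the epoch are in recovery mode. So are the last $\lceil1/\epsilon\rceil$ blocks of every epoch.
> 4. **Recovery.** If block $b$ is in recovery mode and is not a sounding block, each actuator sounds its reserved subcarrier $b\bmod N_0$ at $\mathsf{snr}=1/\epsilon$, obtaining $\check h_j$. Stay silent for $S$ slots and reconstruct the state from their outputs. Compute $S$ commands $s$ that would steer this estimate to zero, and send $\sqrt N\,\check h_js_j/(|\check h_j|^2+\epsilon)$ on the same subcarriers.

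**Theorem 2 (Achievability).** *Under Assumption 1, let $\epsilon\to0$ with $N\ge\epsilon^{-\delta}$ for some fixed $\delta>0$. Then*
$$P^*(D)=(1+o(1))\,\mathcal F_D(\epsilon N^2).$$

*Proof:* See Appendix C. ∎

Combining Theorem 2 with (8) and (9) gives the two extreme regimes.

**Corollary 1.** *In the setting of Theorem 2, $P^*(D)\to\mathcal F_D(0)$ if and only if $N\sqrt\epsilon\to0$. If $N\sqrt\epsilon\to\infty$, then $P^*(D)=(2+o(1))N\sqrt\epsilon\,\mathcal L_D$.*

**Remark 1 (The Pilot Share).** Algorithm 1 extracts no channel information from its commands, and it is still optimal to first order. For $\sigma,\chi>0$, differentiating (6) shows that sounding takes the fraction $(1-\rho)/2$ of the power at the optimal $\rho$. This tends to one half as $\chi\to\infty$, the split found for training-based communication in [7].

**Remark 2 (Antenna Arrays).** If the $N$ gains come from transmit antennas, the factor $N^{-1/2}$ in (2) is absent and all powers are divided by $N$. With CSI, the required power then vanishes as $N\to\infty$. Without CSI, it is at least $(2-o(1))\sqrt\epsilon\,\mathcal L_D$ as $\epsilon\to0$. This holds uniformly in $N$, since extra antennas may be left idle.

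### D. The Power of Control-Aided Prediction

Let $C=I$ and $V=0$. The predictor in [1, Algorithm 1] is the Kalman recursion for the stacked channel. It starts from covariance $I$ and from a random estimate $\hat h_0$ drawn independently of the channel. Call a policy *matched* if $u_{j,k}$ is always a scalar multiple of the resulting prediction $\hat h_{j,k}$.

With a scalar input weight, the law of [1, Theorem 2] has the form
$$u=-(\hat{\mathbf H}^H\mathbf B^T\mathbf P\mathbf B\hat{\mathbf H}+tI)^{-1}\hat{\mathbf H}^H\mathbf B^T\mathbf PAx,\qquad t>0,\quad \mathbf P\succeq0,$$
where $\hat{\mathbf H}$ is the predicted diagonal channel and $\mathbf B=N^{-1/2}B\otimes\mathbf 1_N^T$. This vector lies in the range of $\hat{\mathbf H}^H\mathbf B^T$, so the law is matched for every choice of $\mathbf P$. We make no claim about its quantized approximation in [1, Algorithm 2].

**Theorem 3 (Matched Policies).** *Under Assumption 1 with $C=I$ and $V=0$, there is $c>0$ such that, for all $N$ and $\epsilon$, every matched policy that meets the target has $P\ge cN$.*

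*Proof:* Let $\mathcal V=\bigoplus_j\operatorname{span}(\hat h_{j,0})$, and let $\Sigma_k$ be the covariance in the predictor. Suppose that $\hat h_k\in\mathcal V$ and $\Sigma_k\mathcal V\subset\mathcal V$, as is true at $k=0$. The conjugate of $x_{k+1}-Ax_k$ measures the channel through a matrix $E_k$, and for a matched policy the range of $E_k^H$ lies in $\mathcal V$. The Kalman corrections to $\hat h_k$ and to $\Sigma_k$ have range in that of $\Sigma_kE_k^H$. Both properties therefore persist.

Each $u_{j,k}$ thus stays on a line that is independent of the channel. By Cauchy–Schwarz, $\langle|\hat u_j|\rangle\le\sqrt{P/N}$. If $P/N\to0$ along some sequence, Lemma 1 applies with $\tau_j=0$. This gives $\mathcal F_D(0)=0$, contrary to Assumption 1. ∎

## IV. Analytical Examples

All three examples take $D=\infty$, a scalar plant with pole $|a|>1$, and the regime of Theorem 2.

### A. State Feedback

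Let $B=C=1$ and $V=0$. A square-summable $U$ is a response exactly when $\sum_ia^{-i-1}U_i=-\sqrt W$. The least value of $\sigma^2$ is $(|a|^2-1)W$, and $\gamma^2=1/W$. The minimum stabilizing power is therefore
$$P^*=(1+o(1))\,W\min_{0<\rho<1}\Big\{\frac{|a|^2-1}{\rho}+\frac{\epsilon N^2\rho}{(1-\rho)^2}\Big\}.$$
It runs from the classical value $W(|a|^2-1)$ of [2] to $2WN\sqrt{\epsilon(|a|^2-1)}$.

### B. Noisy Observations

For $V>0$, the same calculation gives $\sigma^2=(|a|^2-1)\Xi^2/(\Xi+V)$. On the unit circle, $|G(\lambda)|^{-2}=W+V|\lambda-a|^2$. Hence, when $N\sqrt\epsilon\to\infty$,
$$P^*=(2+o(1))\,N\sigma\sqrt{\epsilon\big(W+V(|a|-1)^2\big)}.$$

### C. Several Actuators

Return to state feedback, with actuator gains $b_1,\dots,b_r$. The wired optimum uses all actuators and has power $W(|a|^2-1)/\sum_j|b_j|^2$. In (9), we instead minimize $\sqrt W\sum_j\sigma_j/|b_j|$ subject to $\sum_j|b_j|\sigma_j\ge\sqrt{W(|a|^2-1)}$. When $N\sqrt\epsilon\to\infty$, this gives
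$$P^*=(2+o(1))\,\frac{WN\sqrt{\epsilon(|a|^2-1)}}{\max_j|b_j|^2}.$$
It is then optimal to use only the strongest actuator.

## V. Conclusions and Future Work

For linear Gaussian plants driven through polynomially many slowly fading subcarriers, and under Assumption 1, the minimum pilot-free power is $\mathcal F_D(\epsilon N^2)$ to first order. The critical number of subcarriers is the square root of the coherence time. Commands must point along the part of the channel that is already known, and so they reveal almost nothing about the rest.

The optimality results are asymptotic. They do not cover a fixed number of subcarriers per actuator, as in the simulations of [1], where commands can be effective probes. Correlated subcarriers, peak-power limits and nonlinear plants remain open.

## Appendix

### A. Proof of Lemma 1

Fix $M>0$. Let $\psi(\nu)$ be the scalar multiple of $\nu\min\{1,M/|\nu|\}$ for which $\mathbb E[\nu\psi(\nu)^H]=I$. By unitary invariance, $\mathbb E\psi=0$ and $\mathbb E[\psi\psi^H]=c_MI$, where $c_M\to1$ as $M\to\infty$. Write $\psi_k=\psi(\nu_k)$, with $\psi_k=0$ for $k<0$. For each policy, put
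$$X_i=\langle\hat x_k\psi_{k-i}^H\rangle,\qquad U_i=\langle\hat u_k\psi_{k-i}^H\rangle.$$

Since $J<\infty$, we have $\mathbb E|\hat x_n|=O(\sqrt n)$, so shifting $k$ by one does not change $X_i$. The vector $\nu_{k+1}$ is independent of $\hat x_k$, $\hat u_k$ and the earlier innovations. Hence (3) shows that $(X,U)$ satisfies (5). The entries of the vectors $\psi_{k-i}/\sqrt{c_M}$, $0\le i\le k$, are orthonormal. Bessel's inequality and convexity give
$$\sum_i\operatorname{Tr}(X_i^HQX_i)\le c_M(J-D_0). \tag{11}$$

The $U_i$ are bounded uniformly in $i$ and along the sequence. Pass to a subsequence on which $U_i\to U_i^*$ for every $i$, and hence $X_i\to X_i^*$. Apply the hypothesis to $\phi_k=\sum_{i\le I}\psi_{k-i}^Ha_i$ with $a_i=[U_i^*]_{j,:}^H$. This gives $\sum_{i\le I}|a_i|^2\le c_M\tau_j^2$ for every $I$, so $\sigma_j(U^*)\le\sqrt{c_M}\,\tau_j$.

Suppose that $D<\infty$. By (11) and Fatou's lemma, $U^*$ is a response with $D(U^*)\le D_0+c_M(D-D_0)$. Mix it with a fixed response of cost less than $D$. A mixing weight that tends to zero as $M\to\infty$ restores the constraint, which proves the claim.

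Suppose that $D=\infty$. By (11), each $X$ is square summable. Its component in the unstable subspace therefore satisfies $X_i^u=-\sum_{l\ge0}A_u^{-l-1}B_uU_{i+l}$. This identity passes to the limit by dominated convergence, so the unstable component of $X^*$ is square summable. The stable component is square summable by (5). Thus $U^*$ is a response, and it remains to take $M$ large. ∎

### B. Proof of Lemma 2

Fix $j$ and omit it from $h_j$, $u_j$, $\hat u_j$, $G_j$ and $\gamma_j$.

**Step 1: A memoryless observation.** The matrix Fejér–Riesz theorem [17] implies that a rational matrix function that is bounded and positive semidefinite on the unit circle equals $HH^H$ there, for some stable causal rational $H$. Apply it to $I-GG^H/\gamma^2$. Without changing the law of the innovations, we may then write
$$\nu=\gamma^{-1}G\zeta+H\zeta',$$
where $\zeta$ and $\zeta'$ are independent two-sided standard white noises. Put $o_k=\gamma\hat u_k+\zeta_k$, with $\hat u_k=0$ for $k<0$. By (4),
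$$z=\gamma^{-1}Go+H\zeta'+\sum_{i\ne j}G_i\hat u_i.$$
Each $G_i$ is strictly causal. By induction, $u_k$ is a function of $\omega$, the channels of the other actuators, $\zeta'_{\le k}$ and $o_{<k}$. At time $k$ we condition on all of these.

We add one further piece of side information. Put $L=\lceil\epsilon^{-3/4}\rceil$ and $\theta=\epsilon^{1/8}$, and divide time into frames of $L$ slots. At the start $t$ of a frame, let $\mu_t$ be the current conditional mean of $h_t$. Let $e_t=\mu_t/|\mu_t|$, or any unit vector if $\mu_t=0$, and reveal $e_t^Hh_t$.

All measurements of $h$ are linear and Gaussian, with coefficients determined by the past. The conditional law of $h_k$ is therefore $\mathcal{CN}(m_k,\Sigma_k)$, given by the Kalman recursion [18, Ch. 13], and $0\preceq\Sigma_k\preceq I$. Define
$$\rho=\langle|m|^2\rangle/N=1-\langle\operatorname{Tr}\Sigma\rangle/N.$$
Within a frame, split $u_k=u_k^\parallel+u_k^\perp$ into its components along and orthogonal to $e_t$. Write $P^\parallel$ and $P^\perp$ for their average powers.

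**Step 2: Only the orthogonal power maintains the estimate.** Consider the bounded potential $\Psi=\operatorname{Tr}(\Sigma+\theta I)^{-1}$, and let $\Theta=\Sigma(\Sigma+\theta I)^{-1}$. The potential changes in three ways.

*Measurement.* Put $\tilde u=\gamma N^{-1/2}u$. Observing $o_k$ replaces $\Sigma$ by $\Sigma^+=\Sigma-\Sigma\tilde u\tilde u^H\Sigma/(1+\tilde u^H\Sigma\tilde u)$. By the Sherman–Morrison formula, $\Psi$ increases by
$$\frac{|\Theta\tilde u|^2}{1+\tilde u^H\Sigma(I-\Theta)\tilde u}\le\frac{\gamma^2}{N}|\Theta u|^2.$$
Throughout a frame, $e_t^H\Sigma_ke_t\le L\epsilon$. Since $\Theta^2\preceq\Sigma/\theta$, we get $|\Theta e_t|^2\le L\epsilon/\theta\to0$. Thus $|\Theta u|^2\le|u^\perp|^2+o(1)|u|^2$, with a deterministic $o(1)$.

*Side information.* Revealing $e_t^Hh_t$ adds to $(\Sigma+\theta I)^{-1}$ a positive semidefinite matrix of rank at most one and norm at most $1/\theta$. So $\Psi$ increases by at most $1/\theta$ per frame.

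*Fading.* Each eigenvalue $s$ of $\Sigma^+$ becomes $s+\epsilon(1-s)$. This lowers its contribution to $\Psi$ by at least $\epsilon(1-s)/(s+2\theta)^2$, which is convex and decreasing on $[0,1]$. Since $\langle\operatorname{Tr}\Sigma^+\rangle\le N(1-\rho)$, Jensen's inequality shows that the average decrease is at least $\epsilon N\rho/(1+2\theta-\rho)^2$.

The increases and decreases balance on average. Multiply the balance by $N/\gamma^2$ and note that $N/(L\theta)\le\epsilon^{1/8}\sqrt\chi$. This gives
$$\frac{\chi}{\gamma^2}\,\frac{\rho}{(1+2\theta-\rho)^2}\le P^\perp+o(\Lambda). \tag{12}$$
Together with $\rho\le1$, (12) implies $\rho=O(1/\Lambda)$. Hence $\tau=\sqrt{\rho P^\parallel}$ is bounded. If $\rho=0$, then $\Phi_j(\tau)=0$. Otherwise, substitute $\rho/(1+2\theta)$ into (6) and use (12):
$$\Phi_j(\tau)\le(1+2\theta)\big(P^\parallel+P^\perp+o(\Lambda)\big)=\langle|u|^2\rangle+o(\Lambda).$$

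**Step 3: Only the parallel power moves the plant.** For $k$ in the frame that starts at $t$, put $\mu_k=\alpha^{k-t}\mu_t$. The conditional means, rescaled by $\alpha^{-k}$, form a martingale. Consequently $\mathbb E|\mu_k|^2\le\mathbb E|m_k|^2$ and
$$\mathbb E|m_k-\mu_k|^2\le\alpha^{-2L}\,\mathbb E|\mu_{t+L}|^2-\mathbb E|\mu_t|^2.$$
Averaging over frames gives $\langle|\mu|^2\rangle\le N\rho$ and, for small $\epsilon$, $\langle|m-\mu|^2\rangle\le2L\epsilon N\rho$. Now write
$$\sqrt N\,\hat u_k=\mu_k^Hu_k^\parallel+(m_k-\mu_k)^Hu_k+(h_k-m_k)^Hu_k.$$
By Cauchy–Schwarz and $\Sigma_k\preceq I$,
$$\big\langle|\hat u-N^{-1/2}\mu^Hu^\parallel|\big\rangle\le\sqrt{2L\epsilon\rho P}+\sqrt{P/N}=o(1). \tag{13}$$
In particular, $\langle|\hat u|\rangle\le\tau+o(1)$.

**Step 4: The beam is nearly independent of recent innovations.** By (13),
$$|\langle\hat u\phi\rangle|\le\big(N^{-1}\langle|\phi|^2|\mu|^2\rangle P^\parallel\big)^{1/2}+o(1). \tag{14}$$
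The first $\lceil\epsilon^{-1/2}\rceil$ slots of each frame contribute $o(N\rho)$ to $\langle|\phi|^2|\mu|^2\rangle$. Indeed, $\phi$ is bounded, and $|\mu_k|$ changes by a factor $1-o(1)$ over a frame.

For a later slot $k$, define $\phi_k'$ by setting $\zeta_i$ and $\zeta_i'$ to zero for $i\le t$. Then $\phi_k'$ is independent of $\mu_k$. Since $G$ and $H$ are stable and rational, $\|\phi_k-\phi_k'\|_2\le c\kappa^{k-t}$ for some fixed $\kappa<1$.

Each Kalman correction to $m$ is a standard scalar Gaussian times a vector of norm at most one, and there are at most two corrections per slot. Hence $\|\mu_k\|_4\le c/(1-\alpha)\le c/\epsilon$, whatever $N$ is. It follows that
$$\mathbb E\big[|\phi_k|^2|\mu_k|^2\big]\le\|\phi\|_2^2\,\mathbb E|\mu_k|^2+c\,\epsilon^{-2}\kappa^{1/\sqrt\epsilon}.$$
Substituting into (14) gives $|\langle\hat u\phi\rangle|\le\tau\|\phi\|_2+o(1)$. ∎

### C. Proof of Theorem 2

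By Theorem 1, only the upper bound remains.

**Step 1: Reductions.** It suffices to treat sequences with $\chi\to\chi_0\in[0,\infty]$. Suppose the result is known for finite limits, and let $\chi_0=\infty$. Use only $N_1=\lceil\sqrt{\chi_1/\epsilon}\rceil$ subcarriers, with inputs multiplied by $\sqrt{N/N_1}$. This gives
$$P^*(D)\le(1+o(1))\sqrt\chi\,\mathcal F_D(\chi_1)/\sqrt{\chi_1},$$
and (9) completes this case as $\chi_1\to\infty$. From now on $\chi_0<\infty$, so $\epsilon^{-\delta}\le N\le c\epsilon^{-1/2}$ and $\ell\to\infty$.

By mixing with a strictly feasible response, we may restrict (7) to $D(U)<D$. Choose $K$ with $A+BK$ Schur. The wired controller
$$s_k=K\hat x_k+\sum_{i\le I}(U_i-KX_i)\nu_{k-i},$$
whose Kalman filter is driven by $s$, is finite dimensional and internally stabilizing. Its response converges to $(X,U)$ in $\ell^2$ as $I\to\infty$. We may therefore assume that $U$ is the response of such a controller.

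Fix this controller, together with $\rho_j$, $\gamma_j'$ and $\eta$. Constants below may depend on these choices.

**Step 2: The channel estimates.** Each working subcarrier is sounded once every $\Pi$ slots, and $\epsilon\Pi\to\eta$. The filters are designed as if (10) measured the gain at the end of its block. In this nominal model, a sounding lowers the error variance from $1-\rho_j$ to $1-\rho_j\alpha^{-2\Pi}$, and $\Pi$ slots of fading restore it. In steady state, therefore,
$$N^{-1}\mathbb E[h_{j,k}^Hm_{j,k}]=N^{-1}\mathbb E|m_{j,k}|^2=\bar\rho_{j,k}\ge\rho_jN'/N.$$

The true measurement differs from the nominal one by $O(\sqrt\epsilon)$ in $L^2$. The filter weights are nonnegative and sum to at most one. For large $k$, the displayed equalities thus hold up to $O(\sqrt\epsilon)$.

By Lemma 3, the estimates do not depend on the plant state or on the mode. The pairs $([h_{j,k}]_l,[m_{j,k}]_l)$ are Gaussian and independent across $l$. Beamforming delivers $\hat u_{j,k}=\beta_{j,k}s_{j,k}$, where $\beta_{j,k}=h_{j,k}^Hm_{j,k}/(N\bar\rho_{j,k})$. Every fixed moment of $\beta_{j,k}$ is bounded. For large $k$, Bernstein's inequality gives
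$$|\beta_{j,k}-1|\le N^{-1/4},\qquad |m_{j,k}|^2/N\le\bar\rho_{j,k}+N^{-1/4}, \tag{15}$$
except with probability smaller than any power of $\epsilon$.

The average power of the scheduled soundings of actuator $j$ is at most
$$\frac{NN'\,\mathsf{snr}_j}{\gamma_j'^2\,\Pi}\ \longrightarrow\ \frac{\chi_0}{\gamma_j'^2\,\eta}\Big(\frac1{1-e^\eta\rho_j}-\frac1{1-\rho_j}\Big). \tag{16}$$

**Step 3: Recovery contracts the state.** Let $x^{(b)}$ be the state at the start of block $b$, and let $R_b$ indicate recovery mode. In a recovery block, the relative error of each delivered command is
$$\Big|1-\frac{\bar h\,\check h}{|\check h|^2+\epsilon}\Big|\le\frac{\sqrt\epsilon+|\check h-h|}{\sqrt{|\check h|^2+\epsilon}}\le c\epsilon+c(1+Z)\sqrt{\frac{\epsilon}{|\check h|^2+\epsilon}}.$$
Here $h$ is the current gain of the reserved subcarrier, and $Z$ is a sum of moduli of boundedly many standard Gaussians from this block. The last step uses $|\check h-h|\le c\epsilon|\check h|+c\sqrt\epsilon Z$, which follows from (2) and (10).

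This subcarrier was either never used or idle for the previous $N_0-1$ blocks. Its innovations during that time have not influenced $(x^{(b)},R_b)$. Condition on the primitive variables that determine this pair. For small $\epsilon$, $\check h$ is then Gaussian with variance at least $N_0\epsilon/2$. Integrating against its density bound $2/(\pi N_0\epsilon)$ shows that the conditional mean of $(\epsilon/(|\check h|^2+\epsilon))^{40}$ is at most $1/N_0$.

Let $\Delta$ be the largest relative error in the block. By Cauchy–Schwarz, its conditional $L^{40}$ norm is at most $c\epsilon+cN_0^{-1/80}$, with $c$ independent of $N_0$. Also $\Delta\le c(1+Z)$.

By observability, the state reconstruction error is linear in the noises of the silent slots. The soundings move the state by $O(\epsilon^{-1/2})$ in every fixed $L^q$ norm. Exact delivery of the commands would cancel the estimated state. Hence $|x^{(b+1)}|\le c\Delta|x^{(b)}|+Z'$ with $\|Z'\|_{40}\le c\epsilon^{-1/2}$.

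Let $c_1\ge1$ bound the operator norm of $A^d$. For a sufficiently large fixed $N_0$, we obtain
$$\|x^{(b+1)}R_b\|_{40}\le\kappa_b\|x^{(b)}\|_{40}+c\epsilon^{-1/2}, \tag{17}$$
where $\kappa_b=c_1$ in sounding blocks and $\kappa_b=1/(4c_1)$ otherwise. Sounding blocks are never adjacent, so a product of $n$ consecutive factors $\kappa_b$ is at most $2c_12^{-n}$.

**Step 4: Polynomial moment bounds.** Let $t_0$ be the start of an epoch. Before an alarm, $|y_k|$ and $|s_k|$ are $O(1/\epsilon)$. Outside recovery mode, the delivered inputs therefore have $L^{40}$ norm $O(1/\epsilon)$. Observability expresses $x_k$ through the previous $S$ outputs, inputs and noises. For $k<t_0+S$, propagate from $x_{t_0}$ instead. This yields
$$\|x^{(b+1)}(1-R_b)\|_{40}\le c\big(1/\epsilon+\|x_{t_0}\|_{40}\big). \tag{18}$$

By (17) and (18), a bound of the same form holds for $\|x^{(b)}\|_{40}$ throughout the epoch. In the last $\lceil1/\epsilon\rceil$ blocks, $R_b=1$. The final state of the epoch thus has $L^{40}$ norm at most
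$$c\epsilon^{-1/2}+c\,2^{-1/\epsilon}\big(1/\epsilon+\|x_{t_0}\|_{40}\big).$$
Induction over epochs and the formulas for the inputs now give, for all epochs and all $k$,
$$\|x_{t_0}\|_{40}\le c\epsilon^{-1/2},\qquad \|x_k\|_{40}+\|u_k\|_{40}\le c\epsilon^{-2}. \tag{19}$$

**Step 5: Cost and power.** Call an epoch good if:

- $|x_{t_0}|\le\epsilon^{-3/4}$;
- (15) holds throughout the epoch;
- all noises $w_k,n_k$ and all channel entries in the epoch have modulus at most $N^{1/8}$.

By (19), a union bound and $N\ge\epsilon^{-\delta}$, every sufficiently late epoch is good except with probability $O(\epsilon^{10})$. By Cauchy–Schwarz and (19), bad epochs contribute $O(\epsilon)$ to $J$ and $P$. The terminal recovery blocks occupy a fraction $O(\epsilon^5)$ of the time, so they also contribute $O(\epsilon)$. Finitely many early epochs do not affect the averages.

Before the terminal blocks and before any alarm, the joint state $\mathsf x=(x,\xi)$ obeys the stable wired dynamics with the additional input $\hat u-s$. In a good epoch, this input is at most $cN^{-1/4}(|\mathsf x|+N^{1/8})$ outside sounding blocks and at most $c(|\mathsf x|+N^{1/8})$ inside them.

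Use a norm in which the wired dynamics contract. Sounding blocks have fixed length and their spacing tends to infinity. Hence, for some fixed $\kappa<1$,
$$|\mathsf x_k|\le c\big(N^{1/8}+\kappa^{k-t_0}\epsilon^{-3/4}\big).$$
In particular, a good epoch has no alarm.

Compare $\mathsf x$ with the wired loop that starts from zero at $t_0$ and receives the same noises. The wired dynamics have finite $\ell^2$ gain. Over the nonterminal blocks, the time average of the squared difference is therefore at most
$$c\big(N^{-1/4}+N^{1/4}/\ell+\epsilon^{9/2}\big)=o(1).$$
At every time, this wired loop has expected cost at most $D(U)$ and command powers at most $\sigma_j(U)^2$. Thus $J\le D(U)+o(1)$, which meets the target for small $\epsilon$. By (15), beamforming uses power at most $\sum_j\sigma_j(U)^2/\rho_j+o(1)$.

Add (16), and then let $\eta\to0$ and $\gamma_j'\to\gamma_j$. This gives
$$\limsup P^*(D)\le\sum_j\Big\{\frac{\sigma_j(U)^2}{\rho_j}+\frac{\chi_0}{\gamma_j^2}\,\frac{\rho_j}{(1-\rho_j)^2}\Big\}.$$
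The infimum over $U$ and the $\rho_j$ is $\mathcal F_D(\chi_0)$, and continuity of $\mathcal F_D$ finishes the proof. ∎
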